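# A Short Proof of Near Optimal Sketching for Low-Rank Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the regression problem

$$\min_{\vartheta\in\mathcal S_{\odot D,R}}\|A\vartheta-b\|_2,$$

in which $\vartheta$ ranges over vectorized $p_1\times\cdots\times p_D$ tensors of CP rank at most $R$. A theorem of Haupt, Li and Woodruff states that, if $A$ has small leverage scores, a very sparse random projection reduces this problem to roughly $P=R\sum_d p_d$ equations. We give a short proof. A dimension count reduces the problem to finitely many subspaces, and two textbook concentration inequalities control these. No chaining, covering numbers, perturbation bounds or algebraic geometry are used. The proof also gives more: $\mathcal O(\varepsilon^{-2}P\log P)$ rows suffice whatever the condition number of $A$, and the assumed bound on the leverage scores can be relaxed to its square root. The same argument covers the Tucker decomposition.

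## 1 Introduction

In tensor regression, an unknown $\Theta\in\mathbb R^{p_1\times\cdots\times p_D}$, $D\ge2$, is fitted to measurements $b_j\approx\langle A_j,\Theta\rangle$, $j\in[n]$. Applications such as neuroimaging (Zhou et al., 2013) keep the number of unknowns small by imposing a CP decomposition

$$\Theta=\sum_{r=1}^R\theta_1^{(r)}\circ\cdots\circ\theta_D^{(r)},\qquad \theta_d^{(r)}\in\mathbb R^{p_d}.$$

Let $\mathcal S_{\odot D,R}$ be the set of vectorizations $\sum_r\theta_D^{(r)}\otimes\cdots\otimes\theta_1^{(r)}$ of such tensors, and let $A$ have rows $\mathrm{vec}(A_j)^\top$. Sketching replaces the objective $\|A\vartheta-b\|_2^2$ by $\|\Phi A\vartheta-\Phi b\|_2^2$, where $\Phi\in\mathbb R^{m\times n}$ is random and has $s$ nonzero entries in each column. Put

$$P=R\sum_{d=1}^Dp_d,\qquad P_{\setminus1}=R\sum_{d=2}^Dp_d. \tag{1}$$

The main result of Haupt et al. (2017, Theorem 5) is that $m\approx P/\varepsilon^2$ and $s\approx1/\varepsilon^2$ suffice for distortion $\varepsilon$, up to logarithmic factors, when the leverage scores of $A$ are at most $1/P_{\setminus1}^2$. They view the model as an infinite union of subspaces, one for each choice of the factors in modes $2,\dots,D$. They then apply the chaining theorem of Bourgain et al. (2015). This requires orthogonalizing the factors, bounding perturbations of projections, and estimating covering numbers and Talagrand's $\gamma_2$-functional in the Finsler metric.

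The closest later work is that of Zhang and Kileel (2023, 2025). Their first paper bounds covering numbers of low-rank tensors by real algebraic geometry. Their second brings *norming sets* to sketching. Using Bézout's theorem and a result of Altschuler and Parrilo (2021) based on Hilbert functions, it reduces the embedding of a polynomial image to a union bound over finitely many vectors. That reduction applies to sparse sketches, but it needs a failure probability exponentially small in $P$ for each vector. The hypotheses above do not provide this when $p_1$ is large (Section 3.1).

We keep the union of subspaces from Haupt et al. and the idea of norming from Zhang and Kileel, and add two observations. First, one can norm with *subspaces* in place of vectors. An elementary count of monomials shows that $N=P^{\mathcal O(P_{\setminus1})}$ of them suffice. Second, if we fix the positions of the nonzero entries of $\Phi$ and make their values Gaussian, the distortion of each subspace becomes a function with a small Lipschitz constant. One matrix Chernoff bound on the column space of $A$ controls this constant for all the subspaces at once.

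The theorem of Haupt et al. is Corollary 1 below. Its whole proof is in Appendices A, B and E, and the only concentration results we import are Facts 1 and 2.

**Notation.** Throughout, $\varepsilon\in(0,1)$ and $m,n\ge2$. The relation $x\lesssim y$ means $x\le Cy$ for a universal constant $C$. In a hypothesis, $x\gtrsim y$ means $x\ge Cy$ for a sufficiently large universal $C$. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, $\mathrm{span}(A)$ for the column space, and $\kappa(A)\ge1$ for the condition number. The orthogonal projection onto a subspace $E$ is $\Pi_E$. For symmetric $M$, set

$$\|M\|_E=\max\{|x^\top Mx| : x\in E,\ \|x\|_2\le1\}.$$

## 2 Background

We need three definitions and two standard inequalities.

**Definition 1** (Leverage Scores). The leverage scores of $A$ are $\ell_j^2(A)=\|\Pi_{\mathrm{span}(A)}e_j\|_2^2$, $j\in[n]$. We denote the largest by $\mu$.

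These are the squared row norms of any matrix whose columns form an orthonormal basis of $\mathrm{span}(A)$. Passing to a subspace of $\mathrm{span}(A)$ cannot increase them.

**Definition 2** (Sparse Johnson-Lindenstrauss Transform). Let $\delta\in\{0,1\}^{m\times n}$ be random with independent columns, with exactly $s$ ones in each column, and with $\mathbb E\delta_{ij}=s/m$. Let $\sigma_{ij}$ be independent uniform signs, independent of $\delta$. The matrix $\Phi_{ij}=\sigma_{ij}\delta_{ij}/\sqrt s$ is an *SJLT* with column sparsity $s$.

This includes the constructions of Kane and Nelson (2014). Bourgain et al. (2015) and Haupt et al. (2017) also assume negative correlation within each column of $\delta$, which we will not need.

**Definition 3** (Polynomial Family). Let $k,Q,D\ge1$. Let $B(\theta)$ be an $n\times k$ matrix whose entries are polynomials of degree at most $D$ in $\theta\in\mathbb R^Q$. The subspaces $E_\theta=\mathrm{span}(B(\theta))$ form a *polynomial family of type* $(k,Q,D)$. We write $K=k+Q+D$.

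The rank of $B(\theta)$ may vary with $\theta$, and its nonzero singular values may be arbitrarily small.

**Fact 1** (Gaussian concentration; Boucheron et al., 2013, Theorem 5.6). If $g$ is a standard Gaussian vector and $F$ is $L$-Lipschitz, then for all $u>0$,

$$\mathbb P\big(F(g)-\mathbb EF(g)\ge u\big)\le e^{-u^2/(2L^2)}.$$

**Fact 2** (Matrix Laplace transform bound; Tropp, 2012, Lemma 3.4). For finitely many independent random symmetric matrices $X_j$ with $\mathbb Ee^{X_j}$ finite,

$$\mathbb E\operatorname{tr}\exp\Big(\sum_jX_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{X_j}\Big).$$

## 3 Dimensionality Reduction for the CP Model

Let $\mathcal T$ be the set of unit vectors $(A\vartheta-A\varphi)/\|A\vartheta-A\varphi\|_2$, where $\vartheta,\varphi\in\mathcal S_{\odot D,R}$ and $A\vartheta\ne A\varphi$. The goal is

$$\mathbb E\sup_{x\in\mathcal T}\big|\|\Phi x\|_2^2-1\big|<\varepsilon. \tag{2}$$

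We obtain it from an embedding theorem for polynomial families. Proofs are in the appendices.

**Theorem 1.** Let $\{E_\theta\}$ be a polynomial family of type $(k,Q,D)$ with $E_\theta\subseteq\mathrm{span}(A)$ for all $\theta$, and let $\Phi$ be an SJLT. Then $\mathbb E\sup_\theta\|\Phi^\top\Phi-I\|_{E_\theta}<\varepsilon$ provided that

$$m\gtrsim\varepsilon^{-2}(k+Q)\log K,\qquad s\gtrsim\varepsilon^{-2}\mu\,Q\log K\,\log(mn). \tag{3}$$

No orthogonality is required of the columns of $B(\theta)$. This matters for $D\ge3$, where the orthogonalization used by Haupt et al. (2017, Appendices D and E) is not always available. For example, the only rank-one matrices in the span of $e_1e_1^\top$ and $(e_1+e_2)(e_1+e_2)^\top$ are multiples of these two, and they are not orthogonal.

### 3.1 Base Case: Rank-One Matrices

Let $D=2$ and $R=1$. Every difference $A(v_1\otimes u_1-v_2\otimes u_2)$ lies in the column space of

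$$B(v_1,v_2)=A\,[\,v_1\otimes I_{p_1},\ v_2\otimes I_{p_1}\,].$$

This is a family of type $(2p_1,2p_2,1)$, so Theorem 1 applies.

This case already shows why we norm with subspaces. Take $p_2=2$ and $p_1$ large. The hypothesis $\mu\le1/4$ allows $\mathcal T$ to contain $x=(e_1+e_2+e_3+e_4)/2$. If the columns of $\Phi$ are identically distributed, the first four coincide with probability at least $(2m)^{-3s}$, and then $\|\Phi x\|_2^2=4$. For polylogarithmic $s$, this probability is far larger than $e^{-P}$. So the worst-case tail of a single vector cannot support a union bound over $e^P$ vectors.

### 3.2 Extension to All Ranks and Orders

The general case differs only in the number of parameters.

**Theorem 2.** Let $P$ and $P_{\setminus1}$ be as in (1), and let $\Phi$ be an SJLT. Then (2) holds provided that

$$m\gtrsim\varepsilon^{-2}P\log P,\qquad s\gtrsim\varepsilon^{-2}\mu\,P_{\setminus1}\log P\,\log(mn). \tag{4}$$

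**Corollary 1** (Haupt et al., 2017, Theorem 5). Assume $R\le\max_dp_d/2$ and $\mu\le1/P_{\setminus1}^2$. Then (2) holds for an SJLT with

$$m\gtrsim\varepsilon^{-2}(\log^4m)(\log^5n)\,P\log\big(D\kappa(A)P\big),\qquad s\gtrsim\varepsilon^{-2}(\log^6m)(\log^5n)\log^2\Big(\sum_{d=1}^Dp_d\Big).$$

The deduction uses only $\mu\le1/P_{\setminus1}$ and ignores the restriction on $R$. Under the original bound $\mu\le1/P_{\setminus1}^2$, Theorem 2 even allows $s=1$ once $P_{\setminus1}\gtrsim\varepsilon^{-2}\log P\log(mn)$. Bourgain et al. (2015) found the analogous phenomenon for a single incoherent subspace.

### 3.3 Extension to Arbitrary Responses

The residuals $A\vartheta-b$ need not lie in $\mathrm{span}(A)$. The next result covers them with no assumption on $b$.

**Proposition 1.** Under the hypotheses of Theorem 1, every fixed $b\in\mathbb R^n$ satisfies

$$\mathbb E\sup_\theta\|\Phi^\top\Phi-I\|_{E_\theta+\mathbb Rb}<\varepsilon.$$

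Apply this with $\varepsilon/10$ to the family in Appendix B, and use Markov's inequality. Under (4), with probability at least $9/10$,

$$\big|\|\Phi A\vartheta-\Phi b\|_2^2-\|A\vartheta-b\|_2^2\big|\le\varepsilon\|A\vartheta-b\|_2^2\quad\text{for all }\vartheta\in\mathcal S_{\odot D,R}. \tag{5}$$

A minimizer of the sketched objective is then optimal for the original one up to a factor $(1+\varepsilon)/(1-\varepsilon)$.

## 4 Dimensionality Reduction for the Tucker Model

The Tucker model consists of the vectors

$$\vartheta=\sum_{r_1=1}^{R_1}\cdots\sum_{r_D=1}^{R_D}G(r_1,\dots,r_D)\,\theta_D^{(r_D)}\otimes\cdots\otimes\theta_1^{(r_1)}, \tag{6}$$

with an arbitrary core $G\in\mathbb R^{R_1\times\cdots\times R_D}$ and arbitrary factors $\theta_d^{(r_d)}\in\mathbb R^{p_d}$.

**Theorem 3.** Replace $\mathcal S_{\odot D,R}$ by the set of vectors (6), and replace (1) by

$$P=\sum_{d=1}^DR_dp_d+\prod_{d=1}^DR_d,\qquad P_{\setminus1}=P-R_1p_1.$$

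If an SJLT satisfies (4), then (2) holds, and (5) holds with probability at least $9/10$.

This contains Theorem 6 of Haupt et al. (2017), which is stated with the larger quantity $\prod_dp_d$ in place of $\prod_dR_d$.

## A Proof of Theorem 1

We may assume $B\not\equiv0$. Let $E_1,\dots,E_N$ be the subspaces given by Lemma 1, discarding any that equal $\{0\}$. Then $\log(eN)\lesssim Q\log K$. Let the columns of $Z$ and $U_\nu$ be orthonormal bases of $\mathrm{span}(A)$ and $E_\nu$, and denote their rows by $z_j^\top$ and $u_{\nu j}^\top$. We have $\|u_{\nu j}\|_2^2\le\|z_j\|_2^2\le\mu$.

**Part 1: Replace the signs by Gaussians.** Realize $\sigma_{ij}$ as the sign of $g_{ij}$, where $g$ is a standard Gaussian array independent of $\delta$. Put $\Gamma_{ij}=g_{ij}\delta_{ij}/\sqrt s$. Then

$$\mathbb E\big[\Gamma^\top\Gamma-I\mid\sigma,\delta\big]=\frac2\pi\,(\Phi^\top\Phi-I).$$

Indeed, both diagonals vanish because $\sum_i\delta_{ij}=s$, and each off-diagonal entry acquires the factor $(\mathbb E|g_{11}|)^2=2/\pi$. Define

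$$F_\nu=\max_{x\in E_\nu,\ \|x\|_2=1}\big|\|\Gamma x\|_2-1\big|,\qquad F=\max_{\nu}F_\nu.$$

Lemma 1, Jensen's inequality and the bound $|a^2-1|\le2|a-1|+|a-1|^2$ give

$$\mathbb E\sup_\theta\|\Phi^\top\Phi-I\|_{E_\theta}\le\pi\,\mathbb E\max_\nu\|\Gamma^\top\Gamma-I\|_{E_\nu}\le\pi\,\mathbb E(2F+F^2).$$

It therefore suffices to show $\mathbb EF^2\le\varepsilon^2/100$.

**Part 2: Bound $F$ for fixed $\delta$.** Set

$$\alpha=\max_i\Big\|\frac1s\sum_j\delta_{ij}z_jz_j^\top\Big\|_2,\qquad\beta=\max_{i,\nu}\frac1s\sum_j\delta_{ij}\|u_{\nu j}\|_2^2.$$

Given $\delta$, the rows of $\Gamma U_\nu$ are independent centered Gaussian vectors. Their covariances $\frac1s\sum_j\delta_{ij}u_{\nu j}u_{\nu j}^\top$ sum to $I$ and have trace at most $\beta$. Lemma 2(b) gives $\mathbb E_gF_\nu\le13\sqrt{\beta\log2k}$.

For a unit vector $x\in\mathrm{span}(A)$, the Cauchy-Schwarz inequality gives

$$\|\Gamma x\|_2^2\le\sum_i\Big(\frac1s\sum_j\delta_{ij}x_j^2\Big)\Big(\sum_jg_{ij}^2\Big)\le\alpha\sum_{i,j}g_{ij}^2. \tag{7}$$

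Since $\Gamma x$ is linear in $g$, each $F_\nu$ is a $\sqrt\alpha$-Lipschitz function of $g$. By Lemma 3,

$$\mathbb E_gF^2\lesssim\eta,\qquad\text{where }\ \eta=\beta\log2k+\alpha\log(eN).$$

**Part 3: Bound $\alpha$ and $\beta$.** The quantity $\alpha$ is the norm of the sum over $j$ of the block diagonal matrices $\bigoplus_i\delta_{ij}z_jz_j^\top/s$. Likewise, $\beta$ is the norm of the sum over $j$ of the diagonal matrices $\bigoplus_{i,\nu}\delta_{ij}\|u_{\nu j}\|_2^2/s$. In both cases the summands are independent, positive semidefinite, and of norm at most $\mu/s$. The sizes are at most $mn$ and $mN$, and the expected sums have norm at most $1/m$ and $k/m$. By Lemma 2(a),

$$\mathbb E\alpha\le\frac2m+\frac\mu s\log(mn),\qquad\mathbb E\beta\le\frac{2k}m+\frac\mu s\log(mN).$$

Using $\log(eN)\lesssim Q\log K$ and $2k\le\min\{m,2K\}$, we conclude that

$$\mathbb EF^2\lesssim\mathbb E\eta\lesssim\frac{(k+Q)\log K}m+\frac{\mu\,Q\log K\,\log(mn)}s. \tag{8}$$

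Under (3), this gives $\mathbb EF^2\le\varepsilon^2/100$. □

## B Proof of Theorem 2 and Corollary 1

A difference of two elements of $\mathcal S_{\odot D,R}$ is a sum of $2R$ rank-one terms. Its image under $A$ therefore lies in the column space of

$$B(\theta)=A\Big[\theta_D^{(1)}\otimes\cdots\otimes\theta_2^{(1)}\otimes I_{p_1},\ \dots,\ \theta_D^{(2R)}\otimes\cdots\otimes\theta_2^{(2R)}\otimes I_{p_1}\Big]$$

for some $\theta=(\theta_d^{(r)})_{d\ge2,\,r\le2R}$. This family has type $(2Rp_1,\,2P_{\setminus1},\,D)$, so $k+Q=2P$ and $K\le3P$. Since $P\ge2$, (4) implies (3), and Theorem 2 follows.

In Corollary 1, the condition on $m$ implies $m\gtrsim\varepsilon^{-2}P\log P$, and in particular $m\ge P$. Since $\mu P_{\setminus1}\le1$,

$$\mu P_{\setminus1}\log P\,\log(mn)\le\log m\,\log(mn)\lesssim(\log^2m)(\log n).$$

So the condition on $s$ implies the second half of (4). □

## C Proof of Proposition 1

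Append the constant column $\Pi_{\mathrm{span}(A)}b$ to $B(\theta)$. This raises $k$ by one, and we use the notation of Appendix A for the enlarged family. If $b\in\mathrm{span}(A)$, Theorem 1 finishes the proof. Otherwise, let $w$ be the unit vector along $b-\Pi_{\mathrm{span}(A)}b$, so that $w\perp E_\theta$ and $E_\theta+\mathbb Rb=E_\theta+\mathbb Rw$. With $M=\Phi^\top\Phi-I$,

$$\|M\|_{E_\theta+\mathbb Rw}\le\|M\|_{E_\theta}+|w^\top Mw|+\|\Pi_{E_\theta}Mw\|_2.$$

Theorem 1 controls the first term.

**Part 1: Bound $|w^\top Mw|$.** The summands in

$$w^\top Mw=\frac2s\sum_i\sum_{j<l}\sigma_{ij}\sigma_{il}\delta_{ij}\delta_{il}w_jw_l$$

are centered and uncorrelated. Hence $\mathbb E(w^\top Mw)^2=\frac4m\sum_{j<l}w_j^2w_l^2\le2/m$.

**Part 2: Bound $\|\Pi_{E_\theta}Mw\|_2$.** Lemma 1, applied to $Mww^\top M$, bounds the supremum over $\theta$ by $\sqrt2\max_\nu\|U_\nu^\top Mw\|_2$.

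We decouple in the standard way. Let $\Phi'$ be an independent copy of $\Phi$, and let $J$ be diagonal with independent uniform entries in $\{0,1\}$. Since $M$ has zero diagonal, $M=4\,\mathbb E_J[J\Phi^\top\Phi(I-J)]$. The columns of $\Phi$ are independent and centered, so for fixed $J$ the matrix in brackets has the same law as

$$J\Phi^\top\Phi'(I-J)=\mathbb E\big[\Phi^\top\Phi'\mid\Phi J,\ \Phi'(I-J)\big].$$

Also $\Phi=\sqrt{\pi/2}\;\mathbb E[\Gamma\mid\sigma,\delta]$. With $v=\Phi'w$, Jensen's inequality yields

$$\mathbb E\max_\nu\|U_\nu^\top Mw\|_2\lesssim\mathbb E\max_\nu\|U_\nu^\top\Gamma^\top v\|_2.$$

Given $\delta$ and $v$, the variable $\|U_\nu^\top\Gamma^\top v\|_2$ has second moment at most $\beta\|v\|_2^2$. By (7), it is $\sqrt\alpha\,\|v\|_2$-Lipschitz in $g$. Since $v$ is independent of $\delta$ and $\mathbb E\|v\|_2^2=1$, Lemma 3 bounds the right side by a constant times $\sqrt{\mathbb E\eta}$.

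By (3) and (8), each of the three terms thus has expected supremum less than $\varepsilon/3$. □

## D Proof of Theorem 3

For $\vartheta$ as in (6), the vector $A\vartheta$ lies in the span of the columns of the $R_1$ blocks

$$A\sum_{r_2,\dots,r_D}G(r_1,\dots,r_D)\,\theta_D^{(r_D)}\otimes\cdots\otimes\theta_2^{(r_2)}\otimes I_{p_1},\qquad r_1\in[R_1].$$

Their entries have degree at most $D$ in the $P_{\setminus1}$ coordinates of the core and of the factors in modes $2,\dots,D$. Placing the blocks of two tensors side by side gives a family of type $(2R_1p_1,\,2P_{\setminus1},\,D)$. Again $k+Q=2P$ and $K\le3P$, so Theorem 1 and Proposition 1 apply. □

## E Intermediate Results

Lemma 1 uses two classical devices: interpolation at points that nearly maximize a determinant (Fekete points), and taking a high power to shrink the resulting constant. See Bloom et al. (2012), Altschuler and Parrilo (2021, Section 4.1), and, for a related use of powers, Barvinok (2003). We apply these devices to traces built from regularized projections.

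**Lemma 1** (Norming subspaces). A polynomial family of type $(k,Q,D)$ with $B\not\equiv0$ has members $E_1,\dots,E_N$, with $N\le(2K)^{4(Q+1)}$, such that every symmetric $M\in\mathbb R^{n\times n}$ satisfies

$$\sup_\theta\|M\|_{E_\theta}\le2\max_{\nu\in[N]}\|M\|_{E_\nu}.$$

*Proof.* Let $q=4K^2$. For $\omega=(\theta,t)$ with $t>0$, write $B=B(\theta)$ and define

$$H=B(B^\top B+tI)^{-1}B^\top,\qquad f_M(\omega)=\operatorname{tr}\big[(HMH)^q\big].$$

The matrix $H$ is a symmetric contraction with range $E_\theta$, and it tends to $\Pi_{E_\theta}$ as $t\to0$. Since $q$ is even and $\dim E_\theta\le k$,

$$0\le f_M(\theta,t)\le k\|M\|_{E_\theta}^q,\qquad\lim_{t\to0}f_M(\theta,t)\ge\|M\|_{E_\theta}^q. \tag{9}$$

Let $h=\det(B^\top B+tI)>0$. By the adjugate formula, the entries of $hH$ are polynomials in $\omega$ of degree at most $2kD$. So $h^{2q}f_M$ is a polynomial of degree at most $4kDq$ in $Q+1$ variables. Because $h$ does not depend on $M$, the functions $f_M$ span a space of dimension

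$$N\le(4kDq+1)^{Q+1}\le(2K)^{4(Q+1)}.$$

Let $f_1,\dots,f_N$ be a basis of this space. As a function of the points $\omega_1,\dots,\omega_N$, the determinant $\det[f_a(\omega_\nu)]_{a,\nu}$ is bounded by (9). It is not identically zero, by linear independence. Choose $\omega_\nu=(\theta_\nu,t_\nu)$ so that its absolute value is at least half of its supremum, and put $E_\nu=E_{\theta_\nu}$.

By Cramer's rule, each $\omega$ has coefficients $|c_\nu|\le2$ such that $f(\omega)=\sum_\nu c_\nu f(\omega_\nu)$ for every $f$ in the space. Taking $f=f_M$ and using (9), we get

$$\sup_\theta\|M\|_{E_\theta}^q\le\sup_\omega f_M(\omega)\le2kN\max_\nu\|M\|_{E_\nu}^q.$$

Finally, $Q+2\le K$ and $2K\le2^K$ give $2kN\le(2K)^{4K}\le2^q$. Take $q$-th roots. □

The remaining lemmas are standard consequences of Facts 1 and 2. Lemma 2(a) is the matrix Chernoff bound, and Lemma 2(b) is a Gaussian form of the covariance estimate of Rudelson (1999).

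**Lemma 2.**

(a) If $X_j$ are independent $d\times d$ matrices with $0\preceq X_j\preceq LI$, then

$$\mathbb E\Big\|\sum_jX_j\Big\|_2\le2\Big\|\sum_j\mathbb EX_j\Big\|_2+L\log d.$$

(b) Let $Y$ have at most $k$ columns and independent rows $y_i\sim\mathcal N(0,\Sigma_i)$, where $\sum_i\Sigma_i=I$ and $\operatorname{tr}\Sigma_i\le\beta$. Then

$$\mathbb E\max_{\|x\|_2=1}\big|\|Yx\|_2-1\big|\le13\sqrt{\beta\log2k}.$$

*Proof.* Put $\psi(a)=e^a-1-a\ge0$. For independent symmetric $d\times d$ matrices $X_j$, apply Fact 2 with the extra constant summand $-\sum_j\mathbb EX_j$. Jensen's inequality and $\log W\preceq W-I$ give

$$\mathbb E\lambda_{\max}\Big(\sum_j(X_j-\mathbb EX_j)\Big)\le\log\operatorname{tr}\exp\Big(\sum_j\big(\log\mathbb Ee^{X_j}-\mathbb EX_j\big)\Big)\le\log d+\Big\|\sum_j\mathbb E\psi(X_j)\Big\|_2. \tag{10}$$

For (a), apply (10) to $X_j/L$ and use $\psi(a)\le a$ on $[0,1]$.

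For (b), recall that a standard Gaussian variable has $2r$-th moment $c_r=(2r-1)!!\le2^rr!$. Minkowski's inequality over the coordinates gives $\mathbb E\|y_i\|_2^{2r}\le c_r\beta^r$. Hölder's inequality then gives $\mathbb E\|y_i\|_2^{2r-2}\langle y_i,x\rangle^2\le c_r\beta^{r-1}x^\top\Sigma_ix$ for all $x$. That is, $\mathbb E(y_iy_i^\top)^r\preceq c_r\beta^{r-1}\Sigma_i$. For $0<t\le1/(4\beta)$ it follows that

$$\sum_i\mathbb E\psi(\pm ty_iy_i^\top)\preceq\sum_{r\ge2}(2t)^r\beta^{r-1}I\preceq8t^2\beta I.$$

Let $\Delta=\|Y^\top Y-I\|_2$ and $\ell=\log2k$. Apply (10) to $X_i=t\operatorname{diag}(y_iy_i^\top,-y_iy_i^\top)$ with $1/t=4\beta+\sqrt{\beta/\ell}$. This gives

$$\mathbb E\Delta\le\ell/t+8t\beta\le4\beta\ell+9\sqrt{\beta\ell}.$$

For $a\ge0$, both $|a-1|$ and $|a-1|^2$ are at most $|a^2-1|$. So the expectation in (b) is at most $\min\{\mathbb E\Delta,\sqrt{\mathbb E\Delta}\}$. Use the first bound if $\beta\ell\le1$ and the second otherwise. □

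**Lemma 3.** If $F_1,\dots,F_N\ge0$ are $L$-Lipschitz functions of a standard Gaussian vector, then

$$\mathbb E\max_\nu F_\nu^2\le2\max_\nu(\mathbb EF_\nu)^2+4L^2\log(eN).$$

*Proof.* Let $W=\max_\nu(F_\nu-\mathbb EF_\nu)_+$. Fact 1 and a union bound give $\mathbb P(W^2>u)\le\min\{1,Ne^{-u/(2L^2)}\}$. Integrating over $u$ gives $\mathbb EW^2\le2L^2\log(eN)$. Now use $\max_\nu F_\nu\le\max_\nu\mathbb EF_\nu+W$. □

The comparison of signs with Gaussians in Appendix A is also classical (Ledoux and Talagrand, 1991). Heidary (2026) applies a similar conditional Jensen step to $\Phi^\top\Phi-I$, with a different coupling. The idea of fixing $\delta$ and measuring $x$ by $\max_i\sum_j\delta_{ij}x_j^2$, as in (7), comes from Bourgain et al. (2015).
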